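\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Py}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}
\title{Testing for Anomalies: An Exactly Optimal Strategy at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent makes a fixed number of noisy probes of a homogeneous multi-component system and must then decide whether the system is free of anomalies. Kartik, Nayyar and Mitra showed that always probing the most suspicious component attains the optimal log-error in this Neyman--Pearson problem up to a logarithmic term. The same strategy is shown here to be exactly optimal for all symmetric observation models, including the Gaussian one, for energy detection, and for a class of lattice models. This holds for every horizon, false-alarm level, number of components and prior on the anomaly's location, and it extends to multiple anomalies. For binary observations the answer is complete. If the log-likelihood ratio takes the values $a$ and $-b$, the strategy is always optimal if and only if $b/a$ is an integer. For every observation model, it exactly maximizes the expected confidence. The proofs rest on an identity, obtained from the Wiener--Hopf factorization, for the loss caused by probing any other component.
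\end{abstract}

\section{Introduction}
Suppose that some of the $M$ components of a system may be anomalous. The system is called \emph{safe} if none of them is. An agent has a budget of $N$ probes. Each probe returns a noisy indication of the state of one component, and may be chosen in the light of the earlier ones. The agent must clear a safe system with probability at least $1-\epsilon$, and wants to clear an unsafe system as rarely as possible.

Kartik, Nayyar and Mitra \cite{knm} posed this problem as a step towards a non-asymptotic theory of active hypothesis testing. For homogeneous systems with at most one anomaly, they studied a deterministic adaptive strategy (DAS) that probes the component currently most likely to be anomalous. Their achievability and converse bounds on the log-error agree up to a logarithmic term with an undetermined constant, and in their numerical example DAS is very close to the converse.

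In passive testing, the Neyman--Pearson lemma identifies the best test for every sample size. We ask for the corresponding statement here. The best strategy solves a dynamic program on an $M$-dimensional state space, so in principle it depends on the remaining time and on $\epsilon$. We show that in the standard noise models it depends on neither. Our contributions are the following.
\begin{enumerate}
\item DAS with a likelihood-ratio test is exactly optimal for all $N$, $M$ and $\epsilon$ under three classes of observation models (Theorem \ref{main}). These include Gaussian shifts, binary symmetric channels and energy detection. Any number of components may be anomalous.
\item We determine all binary observation models for which DAS is always optimal (Theorem \ref{binary}). In particular, some restriction on the model is unavoidable.
\item With no restriction on the model, DAS exactly maximizes the expected confidence and several other measures of information (Theorem \ref{info}).
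\item For symmetric models, DAS remains exactly optimal when the agent must also locate the anomaly and may abstain (Theorem \ref{locate}).
\end{enumerate}

\subsection{Related Work}
The theory of active hypothesis testing is mostly asymptotic. First-order results appear in \cite{chernoff,nav,nj}, and finer expansions of the sequential cost in \cite{keener,ll,peng}. Asymptotically optimal deterministic rules for sequential anomaly detection are given in \cite{cz,tf}. The fixed-horizon formulations that we solve come from \cite{knm,knm2}.

Exact results are known for \emph{locating} a target whose presence is certain. The closest is due to Casta\~n\'on \cite{castanon}. He showed that, for symmetric observations, probing either of the two most likely locations maximizes the probability of naming the right one at a fixed horizon. A Brownian counterpart appears in \cite{brownian}. With sequential stopping the rule is known as following the leader \cite{pr,zig}. It can then be suboptimal \cite{erz}; see \cite{yes} for a recent positive result. Verification is a different task, because the likelihood of the safe hypothesis is compared with a \emph{sum} over the alternatives. Theorem \ref{locate} contains the optimality of probing the most likely location in Casta\~n\'on's problem as a special case.

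Our starting point is to interchange two consecutive probes. This device is due to Feldman \cite{feldman}, who used it for a two-armed bandit. It was developed in \cite{rodman,clz}, where the resulting recursion is shown to preserve a monotonicity property. Lemma \ref{positive}(c) is a criterion of that kind. Neyman--Pearson payoffs do not satisfy it in general, so we solve the recursion explicitly instead. Wiener--Hopf factors were used earlier to evaluate index policies for discounted L\'evy bandits \cite{km}. To our knowledge, the regret identity in Lemma \ref{decomp} and the exact solution of the verification problem are new.

\subsection{Notation}
We write $\Py_0^g$ and $\E_0^g$ for probability and expectation when the system is safe and strategy $g$ is used. Also $u^+=\max\{u,0\}$, and the maximum of an empty list is $-\infty$. The $j$th unit vector is $e_j$. A function on $\R^M$ is \emph{symmetric} if it is invariant under permutations of the coordinates.

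\section{Problem Formulation}
Let $\mathcal U=\{1,\dots,M\}$ with $M\ge2$, and let $X\subseteq\mathcal U$ be the random set of anomalous components. Given that the system is unsafe, $X$ has the distribution
\begin{equation}\label{prior}
\Py[X=J\mid X\ne\emptyset]=w(|J|)\prod_{j\in J}\pi_j,\qquad J\neq\emptyset,
\end{equation}
where $\pi_j>0$ and $w(1),\dots,w(M)\ge0$. The model of \cite{knm} is the case $w(k)=\one\{k=1\}$, in which $\pi$ is an arbitrary positive prior on the location of the anomaly. The form \eqref{prior} also covers every exchangeable prior. It covers independent failures with unequal probabilities too, with or without a cap on their number.

At each time $n=1,\dots,N$, the agent chooses $U_n\in\mathcal U$ and observes $Y_n$. Given $X$, $U_n$ and the past, $Y_n$ has density $p_1$ if $U_n\in X$ and density $p_0$ otherwise. The two distributions are distinct and mutually absolutely continuous. No moment conditions are imposed.

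An \emph{experiment selection strategy} $g$ chooses $U_n$ from the past probes and observations. An \emph{inference strategy} $f$ declares the system safe or unsafe after time $N$. Both may use a random seed that is independent of $X$. The correct- and incorrect-verification probabilities are
\[
\psi_N=\Py^{f,g}[\text{declare safe}\mid X=\emptyset],\qquad
\phi_N=\Py^{f,g}[\text{declare safe}\mid X\ne\emptyset].
\]
For $0<\epsilon<1$, the problem is to find
\begin{equation}\tag{P1}\label{P1}
\phi_N^*=\inf\{\phi_N:\ (f,g)\text{ satisfies }\psi_N\ge1-\epsilon\}
\end{equation}
and a pair that attains it.

\section{Main Results}
We first introduce the state of the problem, the strategy, and the observation models.

\begin{definition}[Scores]
Let $\xi_n=\log\big(p_1(Y_n)/p_0(Y_n)\big)$, and let $\mu$ be the law of this variable under $p_0$. The \emph{score} of component $j$ at time $n$ is
\[
z_n(j)=\log\pi_j+\sum_{k\le n:\,U_k=j}\xi_k .
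\]
Define
\[
L(z)=\sum_{J\ne\emptyset}w(|J|)\prod_{j\in J}e^{z(j)},\qquad L_N=L(z_N).
\]
\end{definition}
For every $g$, the variable $L_N$ is the likelihood ratio of the data under ``unsafe'' against ``safe''. Thus $-\log L_N$ is the confidence level of \cite{knm}. Note that $\int e^s\mu(ds)=1$.

\begin{definition}[DAS]
The strategy $g^*$ selects at time $n$ a component with the largest score $z_{n-1}(j)$. Ties may be broken in any way.
\end{definition}
This strategy does not use $N$, $\epsilon$ or $w$.

\begin{definition}[Observation models]
We consider three conditions on $\mu$.
\begin{itemize}
\item[(S)] \emph{Symmetric:} the law of $-\xi$ under $p_0$ equals the law of $\xi$ under $p_1$.
\item[(E)] \emph{Exponential upper tail:} the restriction of $\mu$ to $(0,\infty)$ has density $ce^{-\lambda s}$ for some $c>0$ and $\lambda>1$.
\item[(K)] \emph{Upward skip-free:} $\mu$ is carried by $\{a,0,-a,-2a,\dots\}$ for some $a>0$.
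\end{itemize}
\end{definition}
Condition (S) holds whenever an involution of the observation space exchanges $p_0$ and $p_1$. Examples are the binary symmetric channel, and a shift observed in additive noise with a positive even density, such as Gaussian, Laplace or Cauchy noise. Condition (E) holds for exponential observations whose mean is raised by the anomaly. This is the model for energy detection of a complex Gaussian signal in complex Gaussian noise.

\subsection{Exact Solution of the Verification Problem}
Let $f^*$ declare the system safe if $L_N<K^*$ and unsafe if $L_N>K^*$. The threshold $K^*$ and the randomization on $\{L_N=K^*\}$ are chosen so that $\psi_N=1-\epsilon$ under $g^*$.

\begin{theorem}\label{main}
Assume (S), (E) or (K). For every $M$, $N$, $\epsilon$ and prior \eqref{prior}, the pair $(f^*,g^*)$ is optimal in Problem \eqref{P1}, and
\begin{equation}\label{value}
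\phi_N^*=\max_{K\ge0}\Big\{K(1-\epsilon)-\E_0^{g^*}(K-L_N)^+\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
One strategy thus attains the whole optimal operating characteristic at all horizons. Equivalently, $g^*$ dominates every other strategy in the sense of Blackwell \cite{blackwell}, as an experiment about whether the system is safe. For a single anomaly it is also minimax. Indeed, take $\pi$ uniform and relabel the components at random before running $(f^*,g^*)$. The probability of missing the anomaly is then $\phi_N^*$ at every location.
\end{remark}

In the simplest model the optimum can be written out.

\begin{corollary}\label{bsc}
Consider a single anomaly with uniform $\pi$, observed through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Put $\alpha=(1-p)/p$. Then
\[
\phi_N^*=\max_{K\ge0}\Big\{K(1-\epsilon)-\sum_{m,h}P_{m,h}\,(K-\ell_{m,h})^+\Big\}.
\]
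The sum is over integers $m,h\ge0$ such that $N-m-h$ is even and nonnegative. Writing $m=qM+k$ with $0\le k<M$,
\begin{align*}
\ell_{m,h}&=\frac{\alpha^{-q}}{M}\Big(\alpha^h+M-k-1+\frac k\alpha\Big),\\
P_{m,h}&=\left[\binom{N}{\frac{N+m+h}2}-\binom{N}{\frac{N+m+h}2+1}\right]p^{\frac{N+h-m}2}(1-p)^{\frac{N-h+m}2}.
\end{align*}
\end{corollary}

\subsection{A Complete Answer for Binary Observations}
\begin{theorem}\label{binary}
Suppose that $\xi$ takes exactly two values $a$ and $-b$, with $a,b>0$.
\begin{enumerate}
\item If $b/a$ is an integer, then $(f^*,g^*)$ solves Problem \eqref{P1} for all $M$, $N$, $\epsilon$ and priors \eqref{prior}.
\item If $b/a$ is not an integer, take $M=2$ and a single anomaly. For every sufficiently large $N$, there are $\pi$ and $\epsilon$ such that $g^*$ is strictly suboptimal with every inference strategy.
\end{enumerate}
\end{theorem}

\begin{remark}
For a small example, let a probe be positive with probability $1/5$ at a normal component and $3/5$ at an anomalous one. Take $N=2$, $\pi=(0.6,0.4)$ and $\epsilon=1/5$. The best test under DAS has $\phi_2=0.528$. Now start at component 2 instead, switch only after a negative outcome, and declare the system unsafe if the second outcome is positive. This is feasible and has $\phi_2=0.512$.
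\end{remark}

\subsection{Results for Arbitrary Observation Models}
Even in the models of Theorem \ref{binary}(2), no strategy collects more information than DAS in the following sense.

\begin{theorem}\label{info}
Let $p_0,p_1$ be arbitrary. Let $\Phi$ be convex and twice continuously differentiable on $(0,\infty)$, with $\ell^2\Phi''(\ell)$ nondecreasing. Then for all $M$, $N$, priors \eqref{prior} and strategies $g$,
\[
\E_0^g\,\Phi(L_N)\le\E_0^{g^*}\Phi(L_N).
\]
In particular, $g^*$ maximizes each of the following:
\begin{enumerate}
\item the expected confidence $\E_0^g[-\log L_N]$ of \cite{knm2};
\item the R\'enyi divergence, of any order in $(0,\infty)$, of the unsafe law of the data from the safe law;
\item the mutual information between $\one\{X=\emptyset\}$ and the data.
\end{enumerate}
\end{theorem}

\subsection{Locating the Anomaly}
Now suppose that there is at most one anomaly. Write $X\in\{0,1,\dots,M\}$, where $0$ means safe, and let $\rho=\Py[X=0]\in(0,1)$. The agent outputs $\hat X\in\{0,1,\dots,M,\bot\}$, where $\bot$ means that it abstains. Define
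\[
\psi^{(0)}=\Py[\hat X=0\mid X=0],\qquad
\psi^{(1)}=\Py[\hat X=X\mid X\ne0],\qquad
\gamma=\Py[\hat X\notin\{X,\bot\}].
\]

\begin{theorem}\label{locate}
Assume (S). For every $M$, $N$, prior and pair $(f,g)$, there is an inference strategy $f'$ such that $(f',g^*)$ has $\psi^{(0)}$ and $\psi^{(1)}$ at least as large as those of $(f,g)$, and $\gamma$ at least as small. Consequently:
\begin{enumerate}
\item DAS with the maximum a posteriori decision minimizes the error probability among the $M+1$ hypotheses.
\item Let $\pi$ be uniform. Then DAS with random tie-breaking is optimal for Problem (P2) of \cite{knm2}, which is to minimize $\gamma$ subject to $\Py[\hat X=i\mid X=i]\ge1-\epsilon$ for all $i$.
\end{enumerate}
\end{theorem}

\section{Outline of Proof of Theorem \ref{main}}\label{outline}
We work under the safe hypothesis. As noted in \cite{knm}, the $\xi_n$ are then i.i.d.\ whatever the strategy. The agent only decides which coordinate of $z$ receives the next increment.

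Let $\mathcal B$ be the space of measurable functions on $\R^M$ that are bounded in absolute value by a multiple of $\prod_j(1+e^{z(j)})$. A finite signed measure $\nu$ with $\int e^s|\nu|(ds)<\infty$ acts on coordinate $j$ by
\[
\nu_jF(z)=\int F(z+se_j)\,\nu(ds).
\]
These operators preserve $\mathcal B$, and they commute by Fubini's theorem. Products of measures denote convolutions, and $I=\delta_0$. We write $T=\mu$, so that $T_j$ describes a probe of component $j$.

Fix a symmetric payoff $F\in\mathcal B$. Define
\[
W_0=F,\qquad W_{n+1}(z)=T_jW_n(z)\quad\text{for any }j\text{ maximizing }z(j).
\]
By induction, $W_n$ is symmetric, lies in $\mathcal B$, and does not depend on the choice among ties. It is the expected payoff of DAS with $n$ probes left.

Write $z=(x,y,v)$ with $v\in\R^{M-2}$. Define the \emph{regret} and the \emph{one-step advantage} by
\[
r_n=W_{n+1}-T_2W_n,\qquad \Delta=(T_1-T_2)F .
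\]
Thus $r_n$ is the loss from probing component 2 once and following DAS afterwards. Suppose that $r_n\ge0$ for all $n$. By symmetry, $W_{n+1}\ge T_jW_n$ for every $j$. Then $W_{N-n}(z_n)$ is a supermartingale under every $g$ and a martingale under $g^*$, so
\begin{equation}\label{goal}
\E_0^gF(z_N)\le\E_0^{g^*}F(z_N)\qquad\text{for all }g\text{ and }N.
\end{equation}

We treat all horizons together through the series $r=\sum_{n\ge0}t^nr_n$. All series in $t$ are formal. Equalities, inequalities and monotonicity statements about them are meant coefficient by coefficient. Let
\[
\mathcal D=\{(x,y,v):\ x>y,\ x\ge\max v\}.
\]

\begin{lemma}[Regret equation]\label{regret}
The series $r$ is the unique series with coefficients in $\mathcal B$ such that
\begin{itemize}
\item[(i)] $r(x,y,v)$ is invariant under permutations of the $M-1$ entries of $(x,v)$;
\item[(ii)] $r(x,y,v)=0$ whenever $y\ge\max(x,v)$;
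\item[(iii)] $[(I-tT_1)r](x,y,v)-[(I-tT_1)r](y,x,v)=\Delta(x,y,v)$ on $\mathcal D$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app-regret}.
\end{proof}

The second term in (iii) arises because a trailing component can jump past the leader. It enters the recursion for $r_n$ with a negative sign, and Theorem \ref{binary} shows that it can make the regret negative. We handle it by factorizing $I-tT$.

Let $S_n=\xi_1+\dots+\xi_n$. Let $\tau^+$ and $\tau^-$ be the first times at which $S_n>0$ and $S_n<0$, respectively. Define
\begin{gather*}
H^\pm=\sum_{n\ge1}t^n\,\Py_0[\tau^\pm=n,\ S_n\in\cdot\,],\qquad
\kappa=\exp\Big(\sum_{n\ge1}\frac{t^n}n\,\Py_0[S_n=0]\Big),\\
A=I-H^+,\qquad B=I-H^-,\qquad R=A^{-1}=\sum_{k\ge0}(H^+)^k .
\end{gather*}
The series $H^\pm$, $R$ and $\kappa$ are nonnegative. The $n$th coefficient of $H^\pm$ is dominated by the law of $S_n$, so all these series act on $\mathcal B$.

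\begin{lemma}[Wiener--Hopf factorization]\label{wh}
For every step distribution, $I-tT=\kappa^{-1}AB$.
\end{lemma}
\begin{proof}
This classical identity is proved for the Fourier transforms, with $|t|<1$, in \cite[Sec.~XVIII.3]{feller}. Compare the coefficients of $t^n$.
\end{proof}

Now define
\begin{equation}\label{defs}
\Lambda=\kappa R_1R_2\Delta,\qquad \Lambda^{>}=\Lambda\,\one\{x>y\},\qquad \Gamma=A_2\Lambda^{>}.
\end{equation}
Like $\Delta$, the series $\Lambda$ changes sign when $x$ and $y$ are exchanged. The series $\Gamma$ vanishes for $x\le y$, and for $x>y$,
\begin{equation}\label{gamma}
\Gamma(x,y,v)=\Lambda(x,y,v)-\int_{0<b<x-y}\Lambda(x,y+b,v)\,H^+(db).
\end{equation}

\begin{lemma}[Decomposition]\label{decomp}
For every observation model and every symmetric $F\in\mathcal B$,
\[
r=\Gamma+H_1^-r\qquad\text{on }\mathcal D .
\]
Consequently, if $\Gamma\ge0$, then \eqref{goal} holds.
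\end{lemma}
\begin{proof}
See Appendix \ref{app-decomp}.
\end{proof}

This is the central step. No strategy appears in $\Gamma$, and $v$ enters only as a parameter. The control problem in $M$ dimensions is thereby reduced to a linear inequality in two variables.

\begin{lemma}[Positivity]\label{positive}
Let $F\in\mathcal B$ be symmetric. Then $\Gamma\ge0$ in each of the following cases.
\begin{itemize}
\item[(a)] Condition (S) holds, and for every $a>0$ the function
\[
G_a(x,y,v)=F(x,y,v)-e^aF(x-a,y-a,v)
\]
is nondecreasing in $|x-y|$ when $x+y$ and $v$ are fixed.
\item[(b)] Condition (E) or (K) holds, and $F=\Phi\circ L$ with $\Phi$ convex, Lipschitz and continuously differentiable.
\item[(c)] The function $\Delta$ is nondecreasing in $x-y$ when $x+y$ and $v$ are fixed.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app-positive}.
\end{proof}

The payoffs in (b) also satisfy the requirement in (a). Hence, in all three classes of models, DAS makes $L_N$ largest in the convex order, and Theorem \ref{main} follows from the Neyman--Pearson argument. Appendix \ref{app-main} gives the details. Appendices \ref{app-binary}--\ref{app-locate} prove the other theorems.

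\section{Conclusions}
For symmetric, exponential-tailed and upward skip-free observations, probing the most suspicious component solves the fixed-horizon verification problem exactly. For binary observations, these classes contain every model in which that rule is always optimal. We have not obtained such a characterization for larger alphabets. Lemma \ref{decomp} holds for every observation model and may be of use there. Our argument relies on all components having the same observation model, so it does not cover heterogeneous systems.

\begin{thebibliography}{99}
\bibitem{knm} D. Kartik, A. Nayyar, and U. Mitra, ``Testing for anomalies: Active strategies and non-asymptotic analysis,'' arXiv:2005.07696, 2020.
\bibitem{chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, 1959.
\bibitem{nav} S. Nitinawarat, G. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
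\bibitem{nj} M. Naghshvar and T. Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol. 41, 2013.
\bibitem{keener} R. Keener, ``Second order efficiency in the sequential design of experiments,'' \emph{Ann. Statist.}, vol. 12, 1984.
\bibitem{ll} S. P. Lalley and G. Lorden, ``A control problem arising in the sequential design of experiments,'' \emph{Ann. Probab.}, vol. 14, 1986.
\bibitem{peng} C. Peng and J. Cheng, ``Beyond KL divergence in sequential experiment design,'' arXiv:2612.34882.
\bibitem{cz} K. Cohen and Q. Zhao, ``Active hypothesis testing for anomaly detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{tf} A. Tsopelakos and G. Fellouris, ``Ordering sampling rules for sequential anomaly identification under sampling constraints,'' arXiv:2309.14528.
\bibitem{knm2} D. Kartik, A. Nayyar, and U. Mitra, ``Fixed-horizon active hypothesis testing,'' arXiv:1911.06912, 2019.
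\bibitem{castanon} D. A. Casta\~n\'on, ``Optimal search strategies in dynamic hypothesis testing,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol. 25, 1995.
\bibitem{brownian} ``The Brownian scanning problem over a fixed horizon,'' arXiv:2612.07553.
\bibitem{pr} E. Posner and H. Rumsey, ``Continuous sequential decision in the presence of a finite number of hypotheses,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.
\bibitem{zig} K. Sh. Zigangirov, ``On a problem in optimal scanning,'' \emph{Theory Probab. Appl.}, vol. 11, 1966.
\bibitem{erz} P. A. Ernst, L. C. G. Rogers, and Q. Zhou, ``When is it best to follow the leader?'' \emph{Stochastic Process. Appl.}, vol. 130, 2020.
\bibitem{yes} ``Yes, follow the leader! On optimal Gaussian scanning,'' arXiv:2612.45534.
\bibitem{feldman} D. Feldman, ``Contributions to the `two-armed bandit' problem,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.
\bibitem{rodman} L. Rodman, ``On the many-armed bandit problem,'' \emph{Ann. Probab.}, vol. 6, 1978.
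\bibitem{clz} Z. Chen, Y. Lin, and J. Zhang, ``A confirmation of a conjecture on the Feldman's two-armed bandit problem,'' arXiv:2206.00821, 2022.
\bibitem{km} H. Kaspi and A. Mandelbaum, ``L\'evy bandits: Multi-armed bandits driven by L\'evy processes,'' \emph{Ann. Appl. Probab.}, vol. 5, 1995.
\bibitem{blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{regret}}\label{app-regret}
Property (i) follows from the symmetry of $W_n$, and (ii) from the definition of $W_{n+1}$. Symmetry also gives, at every point,
\[
W_{n+1}(x,y,v)=T_2W_n(x,y,v)+r_n(x,y,v)=T_1W_n(x,y,v)+r_n(y,x,v).
\]
On $\mathcal D$, component 1 is a leader. So $r_0=\Delta$ and $r_{n+1}=T_1W_{n+1}-T_2W_{n+1}$ there. Insert the first expression for $W_{n+1}$ under $T_1$ and the second under $T_2$. Since $T_1T_2=T_2T_1$, the terms containing $W_n$ cancel. This leaves
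\begin{equation}\label{rec}
r_0=\Delta,\qquad r_{n+1}(x,y,v)=(T_1r_n)(x,y,v)-(T_1r_n)(y,x,v)\qquad\text{on }\mathcal D.
\end{equation}
Any series satisfying (ii) vanishes at $(y,x,v)$ when $(x,y,v)\in\mathcal D$. For such a series, \eqref{rec} is therefore equivalent to (iii).

Every point is either covered by (ii) or mapped into $\mathcal D$ by a permutation of $(x,v)$. Hence (i), (ii) and \eqref{rec} determine the coefficients one after another. This proves uniqueness. \qed

\section{Proof of Lemma \ref{decomp}}\label{app-decomp}
Define a series $\hat r$ by requiring (i), (ii) and
\begin{equation}\label{hat}
\hat r=\Gamma+H_1^-\hat r\qquad\text{on }\mathcal D.
\end{equation}
Since $H^-$ has no constant term, this defines the coefficients recursively, and they lie in $\mathcal B$. The definition is consistent with (i). Indeed, two permutations of $(x,v)$ that bring a point into $\mathcal D$ give the same first coordinate, and the right side of \eqref{hat} is symmetric in $v$. We show that $\hat r$ satisfies (iii).

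Fix $(x,y,v)\in\mathcal D$. We claim that $B_1\hat r=\Gamma$ at all points of the two forms
\[
(u,y,v)\ \text{ with }u\ge x,\qquad\qquad (u,x,v)\ \text{ with }u\in\R .
\]
Points of the first form lie in $\mathcal D$, and so do points of the second form with $u>x$. For these the claim is \eqref{hat}. If $u\le x$, then $\Gamma(u,x,v)=0$. Also $\hat r(u',x,v)=0$ for every $u'\le x$ by (ii), and $H^-$ is carried by $(-\infty,0)$. So $B_1\hat r(u,x,v)=0$ as well, which proves the claim.

The series $A$ is carried by $[0,\infty)$. By the claim and Lemma \ref{wh}, at both $(x,y,v)$ and $(y,x,v)$ we have
\[
(I-tT_1)\hat r=\kappa^{-1}A_1B_1\hat r=\kappa^{-1}A_1\Gamma=\kappa^{-1}A_1A_2\Lambda^{>}.
\]
The operator $A_1A_2$ commutes with the exchange of the first two coordinates. By antisymmetry, $\Lambda^{>}(x,y,v)-\Lambda^{>}(y,x,v)=\Lambda(x,y,v)$ everywhere. Therefore
\[
[(I-tT_1)\hat r](x,y,v)-[(I-tT_1)\hat r](y,x,v)=\kappa^{-1}A_1A_2\Lambda(x,y,v)=\Delta(x,y,v).
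\]
Lemma \ref{regret} now gives $\hat r=r$.

If $\Gamma\ge0$, then (i), (ii) and \eqref{hat} give $r_n\ge0$ by induction on $n$. This implies \eqref{goal}. \qed

\section{Proof of Lemma \ref{positive}}\label{app-positive}
We fix $v$ and omit it from the notation. It suffices to consider $x>y$.

\subsection{Symmetric Observations}
Under (S), the reflection of $\mu$ is $e^s\mu(ds)$. The law of $(-\xi_1,\dots,-\xi_n)$ therefore has density $e^{S_n}$ with respect to the law of $(\xi_1,\dots,\xi_n)$. Reflection exchanges $\tau^+$ and $\tau^-$, so the reflection of $H^-$ is $e^aH^+(da)$. It follows that
\begin{align*}
(B_2-A_1)F(x,y)&=\int\big[F(x+a,y)-e^aF(x,y-a)\big]H^+(da)=\int G_a(x+a,y)\,H^+(da),\\
(B_1-A_2)F(x,y)&=\int G_a(x,y+a)\,H^+(da).
\end{align*}
Lemma \ref{wh} gives $t\kappa\Delta=(A_2B_2-A_1B_1)F$. Hence
\[
t\Lambda=(R_1B_2-R_2B_1)F=R_1(B_2-A_1)F-R_2(B_1-A_2)F.
\]
In other words,
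\begin{equation}\label{sym}
t\Lambda(x,y)=\iint k_a(u;x,y)\,R(du)\,H^+(da),\qquad k_a(u;x,y)=G_a(x+u+a,y)-G_a(x,y+u+a).
\end{equation}
The hypothesis on $G_a$ gives
\begin{equation}\label{schur}
G_a(x'+b,y')\ge G_a(x',y'+b)\qquad\text{whenever }x'\ge y'\text{ and }b\ge0.
\end{equation}
In particular, $k_a(u;x,y)\ge0$ for $u\ge0$.

Insert \eqref{sym} into \eqref{gamma}, and use $R=I+H^+R$ in the first term. This gives
\begin{align*}
t\Gamma(x,y)={}&\int k_a(0;x,y)\,H^+(da)\\
&+\iiint\Big[k_a(u+b;x,y)-\one\{b<x-y\}\,k_a(u;x,y+b)\Big]H^+(db)\,R(du)\,H^+(da).
\end{align*}
The first integral is nonnegative, and so is the bracket when $b\ge x-y$. When $b<x-y$, the bracket equals
\[
G_a(x+u+a+b,y)-G_a(x+u+a,y+b),
\]
which is nonnegative by \eqref{schur}. This proves (a).

\subsection{Convex Functions of the Likelihood Ratio}
We record some facts needed for (b) and in later appendices. For constants $c_0,c_1,c_2\ge0$ that depend on $v$,
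\begin{equation}\label{two}
L(x,y)=c_0+c_1(e^x+e^y)+c_2e^{x+y}.
\end{equation}
For $x\ge y$, put
\[
\ell=L(x,y),\qquad C=c_2e^{x+y},\qquad P=c_1e^x+C,\qquad Q=c_1e^y+C.
\]
Then $0\le C\le Q\le P\le\ell$. Let $V=e^\xi-1$ with $\xi\sim\mu$, so that $V>-1$ and $\E V=0$. For $F=\Phi\circ L$,
\begin{equation}\label{delta}
\Delta(x,y)=\E\big[\Phi(\ell+PV)-\Phi(\ell+QV)\big].
\end{equation}
Adding an affine function to $\Phi$ does not change $\Delta$ at any point. We may therefore assume that $\Phi$ has its minimum wherever we choose. If the minimum is at $\ell$, the integrand in \eqref{delta} is nonnegative. Hence
\begin{equation}\label{onestep}
\Delta(x,y)\ge0\qquad\text{for }x\ge y.
\end{equation}

\subsection{Exponential Upper Tail}
Assume (E), and put $d=x-y$. On $\{\tau^+=n\}$ we have $S_{n-1}\le0$. Conditioning on the first $n-1$ steps shows that each coefficient of $H^+$ has a density proportional to $e^{-\lambda b}$ on $(0,\infty)$. Since $\Lambda(x,x)=0$,
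\[
\int_{b\ge d}\Lambda(x,y+b)\,H^+(db)=e^{-\lambda d}\,(H_2^+\Lambda)(x,x)=-e^{-\lambda d}\,(A_2\Lambda)(x,x).
\]
We combine this with \eqref{gamma} and $A_2\Lambda=\kappa R_1\Delta$ to obtain
\[
\Gamma(x,y)=\kappa\int\Big[\Delta(x+u,y)-e^{-\lambda d}\Delta(x+u,x)\Big]R(du).
\]
It is therefore enough to prove that $\partial_y\Delta\le\lambda\Delta$ on $\{x\ge y\}$. For then $e^{-\lambda y'}\Delta(x+u,y')$ is nonincreasing in $y'\in[y,x]$, and the bracket is nonnegative.

Fix a point with $x\ge y$, and place the minimum of $\Phi$ at $\ell$. Let
\[
h(s)=\Phi\big(\ell+P(e^s-1)\big)-\Phi\big(\ell+Q(e^s-1)\big).
\]
Then $h\ge0$, $h(0)=0$ and $\Delta=\E h(\xi)$. As $\Phi'$ is bounded, we may differentiate \eqref{delta} under the expectation:
\[
\partial_y\Delta=\E\big[(Q+CV)\,\Phi'(\ell+PV)-Q(1+V)\,\Phi'(\ell+QV)\big].
\]
If $V\le0$, then $\Phi'(\ell+PV)\le\Phi'(\ell+QV)\le0$ and $Q+CV\ge Q(1+V)\ge0$. The integrand is then at most $0$. If $V>0$, then $\Phi'(\ell+PV)\ge0$ and $Q+CV\le P(1+V)$. The integrand is then at most $h'(\xi)$. Integration by parts gives
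\[
\partial_y\Delta\le\int_0^\infty h'(s)\,ce^{-\lambda s}ds=\lambda\int_0^\infty h(s)\,ce^{-\lambda s}ds\le\lambda\Delta .
\]
There is no boundary term at infinity, because $h(s)=O(e^s)$ and $\lambda>1$. This proves (b) under (E).

\subsection{Upward Skip-free Observations}
Assume (K). Then $H^+=\chi\,\delta_a$ for a nonnegative scalar series $\chi$. If $x-y>a$, then \eqref{gamma} and \eqref{onestep} give
\[
\Gamma(x,y)=(A_2\Lambda)(x,y)=\kappa\,(R_1\Delta)(x,y)\ge0.
\]
If $0<x-y\le a$, then
\[
\Gamma(x,y)=\Lambda(x,y)=\kappa\sum_{n\ge0}\chi^n\,\Sigma_n,\qquad\text{where }\ \Sigma_n=\sum_{i=0}^n\Delta\big(x+ia,\,y+(n-i)a\big).
\]
We fix $n$ and show that $\Sigma_n\ge0$. For integers $k,l$, put
\[
L_{k,l}=L(x+ka,y+la),\qquad D(k,l)=\Phi(L_{k,l})-\Phi(L_{l,k}).
\]
By \eqref{two}, $L_{k,l}\ge L_{l,k}$ when $k\ge l$. Place the minimum of $\Phi$ at $L_{0,n+1}$. Expanding $\Delta=(T_1-T_2)F$, and replacing $i$ by $n-i$ in the terms from $T_2$, gives
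\[
\Sigma_n=\sum_{m\le1}\mu(\{ma\})\sum_{k=m}^{n+m}D(k,\,n+m-k).
\]
We examine the inner sum using $D(k,l)=-D(l,k)$.
\begin{itemize}
\item For $m=1$, it equals $D(n+1,0)$. This is nonnegative by the choice of the minimum.
\item For $m\le0$, the terms with $k\ge0$ sum to zero. Each remaining term is $D(k,l)$ with $k<0\le l\le n$. Here $x+la\le y+(n+1)a$ and $y+ka\le x$. As $L$ is symmetric and nondecreasing, $L_{k,l}\le L_{l,k}\le L_{0,n+1}$. The function $\Phi$ is nonincreasing in this range, so $D(k,l)\ge0$.
\end{itemize}
This proves (b) under (K).

\subsection{Monotone One-step Advantage}
Call a function \emph{monotone} if it is nondecreasing in $x-y$ on every line on which $x+y$ is constant. Translations and nonnegative mixtures preserve this property. Under (c), therefore, $\kappa R_1\Delta$ and $\Lambda$ are monotone. Since $\Lambda$ vanishes on the diagonal, $\Lambda^{>}$ is monotone too.

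Apply $A_2$ to the identity $\Lambda^{>}(x,y)=\Lambda(x,y)+\Lambda^{>}(y,x)$. For $x\ge y$ the result is
\[
\Gamma(x,y)=\kappa\,(R_1\Delta)(x,y)-\int\Lambda^{>}(y+b,x)\,H^+(db).
\]
When $x-y$ increases with $x+y$ fixed, the first term does not decrease and the integral does not increase. Since $\Gamma$ vanishes on the diagonal, $\Gamma\ge0$. This proves (c). \qed

\section{Proofs of Theorem \ref{main} and Corollary \ref{bsc}}\label{app-main}
Let $\Phi$ be convex, Lipschitz and continuously differentiable. Then $F=\Phi\circ L$ is symmetric and lies in $\mathcal B$. Fix $x+y$ and $v$, and regard $G_a$ as a function of $\sigma=e^x+e^y$, which increases with $|x-y|$. By \eqref{two},
\[
\frac{\partial G_a}{\partial\sigma}=c_1\Big[\Phi'\big(L(x,y)\big)-\Phi'\big(L(x-a,y-a)\big)\Big]\ge0 .
\]
So Lemma \ref{positive}(a) applies under (S), and Lemma \ref{positive}(b) applies under (E) or (K). By Lemma \ref{decomp}, $\E_0^g\Phi(L_N)\le\E_0^{g^*}\Phi(L_N)$ for every $g$. The same holds for $\Phi(\ell)=(K-\ell)^+$, which is a uniform limit of such functions.

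For any feasible pair $(f,g)$ and any $K\ge0$, we obtain
\[
\phi_N=\E_0^{f,g}\big[L_N\one\{\text{declare safe}\}\big]\ge K\psi_N-\E_0^g(K-L_N)^+\ge K(1-\epsilon)-\E_0^{g^*}(K-L_N)^+ .
\]
Both inequalities are equalities for $(f^*,g^*)$ and $K=K^*$. This proves Theorem \ref{main}.

For Corollary \ref{bsc}, measure the scores from their common initial value in units of $\log\alpha$. Their sum is a $\pm1$ random walk that steps up with probability $p$. Let $-m$ be its running minimum and $h-m$ its current position, and write $m=qM+k$. By induction on time, DAS leaves $k$ scores at $-q-1$, another $M-k-1$ scores at $-q$, and one score at $h-q$. Hence $L_N=\ell_{m,h}$.

By the reflection principle, the number of paths of length $N$ that reach $-m$ and end at $h-m$ is $\binom{N}{(N+m+h)/2}$. Of these, $\binom{N}{(N+m+h)/2+1}$ also reach $-m-1$. So $(m,h)$ has probability $P_{m,h}$, and \eqref{value} gives the formula. \qed

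\section{Proof of Theorem \ref{binary}}\label{app-binary}
If $b/a$ is an integer, then (K) holds and Theorem \ref{main} applies. Suppose that it is not. Put $\alpha=e^a$, $\beta=e^{-b}$ and $m=\lceil b/a\rceil$. Then
\[
\theta:=\alpha^{m-1}\beta<1<\alpha^m\beta .
\]
Let $N>m$ be so large that $\theta\alpha^{N-m}+1<\alpha^{N-m}$. Denote the two outcomes by $+$ and $-$. Let $Z_j=e^{z(j)}/\pi_j$ be the likelihood ratio accumulated at component $j$.

Take $\pi_1>1/2$ close to $1/2$. Only finitely many states can be reached by time $N$, so DAS then probes component 1 if $Z_1\ge Z_2$ and component 2 otherwise. Let $\mathcal E$ be the set of outcome sequences that contain no $-$, or exactly one $-$ at some time $k\le m$. The final values of $(Z_1,Z_2)$ on these sequences are
\[
(\alpha^N,1)\qquad\text{and}\qquad(\alpha^{k-1}\beta,\ \alpha^{N-k}),\quad 1\le k\le m.
\]
So $Z_1+Z_2>\alpha^{N-m}$ on $\mathcal E$.

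Now consider a sequence outside $\mathcal E$. Its first $-$ goes to component 1, so $Z_1\le\alpha^{N-1}\beta=\theta\alpha^{N-m}$. The same bound holds for $Z_2$. If the first $-$ comes after time $m$, this is because $Z_2\le\alpha^{N-m-1}$ and $\theta>1/\alpha$. Otherwise there is a second $-$, and it goes to component 2. Moreover $\min(Z_1,Z_2)\le1$, since probing the larger coordinate cannot increase the minimum. Hence
\[
Z_1+Z_2\le\theta\alpha^{N-m}+1<\alpha^{N-m}\qquad\text{outside }\mathcal E .
\]
For $\pi_1$ close enough to $1/2$, it follows that $\mathcal E=\{L_N>K\}$ for some $K$. Set $\epsilon=\Py_0[\mathcal E]$. By the Neyman--Pearson lemma, the best inference strategy under DAS declares the system unsafe exactly on $\mathcal E$.

Let $d_j=\E_0^{g^*}[Z_j\one_{\mathcal E}]$ be the probability of $\mathcal E$ when component $j$ is anomalous. Let $p=\mu(\{a\})$, so that $(1-p)/p=(\alpha-1)/(1-\beta)$. Then
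\begin{align*}
d_1-d_2&=p^N\Big[\alpha^N-1+\frac{\alpha-1}{1-\beta}\sum_{k=1}^m\big(\alpha^{k-1}\beta-\alpha^{N-k}\big)\Big]\\
&=p^N\,\frac{(\alpha^{N-m}-1)(1-\alpha^m\beta)}{1-\beta}<0 .
\end{align*}
DAS achieves $\phi_N=1-\pi_1d_1-\pi_2d_2$. Run the same procedure with the two labels exchanged, and again declare the system unsafe on $\mathcal E$. The value of $\psi_N$ is unchanged, and $\phi_N$ becomes $1-\pi_1d_2-\pi_2d_1$. This is smaller by $(\pi_1-\pi_2)(d_2-d_1)>0$. \qed

\section{Proof of Theorem \ref{info}}\label{app-info}
Since $\E_0^gL_N=1$, we may assume that $\Phi(1)=\Phi'(1)=0$. Put $\omega(\ell)=\ell^2\Phi''(\ell)$. Replace $\omega$ by the nondecreasing function $\min\{\omega(\ell),n\}\one\{\ell>1/n\}$, keeping the normalization at $1$. This yields Lipschitz convex functions with Lipschitz derivatives that increase to $\Phi$ as $n\to\infty$. By monotone convergence, it suffices to treat these.

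Let $x\ge y$, and use the notation of \eqref{delta}. As $\E V=0$, for $0<p<1$ we have
\[
\frac{\partial}{\partial p}\E\,\Phi\big(\ell(1+pV)\big)=\E\Big[\ell V\Big(\Phi'\big(\ell(1+pV)\big)-\Phi'(\ell)\Big)\Big].
\]
By Tonelli's theorem,
\[
\Delta(x,y)=\int_{Q/\ell}^{P/\ell}\int_0^p\E\left[\frac{V^2\,\omega\big(\ell(1+qV)\big)}{(1+qV)^2}\right]dq\,dp .
\]
Let $x-y\ge0$ increase with $x+y$ fixed. Then $\ell$ does not decrease, so neither does the nonnegative integrand. The lower limit $Q/\ell$ does not increase, and the upper limit $P/\ell=1-(c_0+c_1e^y)/\ell$ does not decrease. So $\Delta$ is nondecreasing in $x-y$ for $x\ge y$, and by antisymmetry on the whole line. Lemmas \ref{positive}(c) and \ref{decomp} give the inequality.

It remains to check the three examples. The expected confidence corresponds to $\Phi(\ell)=-\log\ell$, for which $\omega=1$. The R\'enyi divergence of order $s$ is an increasing function of $\E_0^g\Phi(L_N)$, where $\Phi(\ell)=\ell^s/(s(s-1))$ for $s\neq1$ and $\Phi(\ell)=\ell\log\ell$ for $s=1$. In both cases $\omega(\ell)=\ell^s$. Finally, let $\rho=\Py[X=\emptyset]$ and $\bar\rho=1-\rho$. The mutual information corresponds to
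\[
\Phi(\ell)=\bar\rho\,\ell\log\ell-(\rho+\bar\rho\ell)\log(\rho+\bar\rho\ell),\qquad \omega(\ell)=\frac{\rho\bar\rho\,\ell}{\rho+\bar\rho\ell}.
\]
Each of these functions $\omega$ is nondecreasing. \qed

\section{Proof of Theorem \ref{locate}}\label{app-locate}
Fix weights $\theta_0,\theta_1,\eta\ge0$, and put $\bar\rho=1-\rho$. We first show that DAS, with its best inference strategy, maximizes
\begin{equation}\label{weighted}
\theta_0\psi^{(0)}+\theta_1\psi^{(1)}+\eta(1-\gamma).
\end{equation}
Change measure to the safe hypothesis and optimize the decision pointwise. For a given $g$, the best value of \eqref{weighted} is $\E_0^gF(z_N)$, where
\[
F(z)=\max\Big\{\theta_0+\eta\rho,\ \ \eta\big(\rho+\bar\rho L(z)\big),\ \ (\theta_1+\eta\bar\rho)\max_je^{z(j)}\Big\}.
\]
The three entries correspond to declaring $0$, abstaining, and naming a component. This $F$ is symmetric and lies in $\mathcal B$.

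We check the hypothesis of Lemma \ref{positive}(a). For fixed $v$ and $x\ge y$,
\[
F(x,y)=\max\big\{k_0,\ \ k_1+k_2(e^x+e^y),\ \ k_3e^x\big\},\qquad k_0,k_1\ge0,\quad 0\le k_2\le k_3 .
\]
Let $\partial$ denote the right derivative in the direction $(1,-1)$. For the three entries, the values of $e^{-x}\partial$ are
\[
0\ \le\ k_2(1-e^{y-x})\ \le\ k_3 .
\]
So $e^{-x}\partial F$ is the value belonging to the last entry that attains the maximum.

Now move from $(x-a,y-a)$ to $(x,y)$. The three displayed values do not change. The third entry of $F$ is multiplied by $e^a$ and the others by at most $e^a$, so it stays maximal if it was maximal. Likewise, the second entry stays at least as large as the first if it was so before. The index of the last maximal entry therefore cannot decrease, and
\[
\partial G_a(x,y)=e^x\Big[e^{-x}\partial F(x,y)-e^{-(x-a)}\partial F(x-a,y-a)\Big]\ge0 .
\]
A continuous function with nonnegative right derivative is nondecreasing, so the hypothesis holds. By Lemma \ref{decomp}, DAS maximizes \eqref{weighted}.

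Let $\mathcal V$ be the set of vectors $(\psi^{(0)},\psi^{(1)},1-\gamma)$ attainable under $g^*$. The randomized inference strategies form a convex weak-$*$ compact set, and the vector depends on them affinely and continuously. Hence $\mathcal V$ is convex and compact, and $\mathcal V-[0,\infty)^3$ is closed and convex. If the vector of some pair $(f,g)$ lay outside this set, a strictly separating linear functional would have nonnegative weights. That would contradict the optimality just proved. This establishes the main assertion.

Statement (1) follows because the probability of a correct decision is $\rho\psi^{(0)}+\bar\rho\psi^{(1)}$. For (2), let $(f,g)$ be feasible, so that $\psi^{(0)},\psi^{(1)}\ge1-\epsilon$. Run the dominating pair $(f',g^*)$ after a uniformly random relabeling of the components. As $\pi$ is uniform, this is still DAS, and its vector is unchanged. Now $\Py[\hat X=j\mid X=j]$ is the same for every $j\ge1$, so it equals $\psi^{(1)}$. The new pair is therefore feasible, and its $\gamma$ is no larger. \qed

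\end{document}
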